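# Constant-Factor SONET Network Design for Demand Graphs of Linear Neighbourhood Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partition of the edges of a demand graph into rings of at most $C$ edges, with the smallest total number of nodes. When the vertices have at most $c|R|$ different neighbourhoods in every non-empty vertex set $R$, we give a polynomial algorithm of ratio $\mathcal O(c)$, whatever the capacity. When this bound is relaxed to $\mathcal O(|R|^D)$ for a fixed $D>1$, we approximate the best single ring within $\mathcal O(C^{(D-1)/(2D-1)})$. Under the planted dense subgraph hypothesis, no smaller exponent is possible, either for the best ring or for the whole partition.

**key-words:** set-covering, approximations, telecommunication networks, neighbourhood complexity.

## Introduction

In a SONET network, each demand is carried by a ring, and a ring needs one add-drop multiplexer at each of its nodes. With unit demands and unidirectional rings of capacity $C$, minimizing the number of multiplexers is a graph problem: partition the edges into sets of size at most $C$, so that the sum of their numbers of vertices is minimum. It is known as ADRL, or $k$-Edge Partition.

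Linear-time algorithms reach a ratio $\mathcal O(\sqrt C)$ [5, 12]. Ratios polynomial in the number of nodes are obtained through dense subgraphs [1]. Brauner and Lemaire [6] prove that Chvátal's Greedy Algorithm [7] has ratio at most $\ln\sqrt{C/2}+\frac{14}{9}$ for $C\ge3$. They also point out the obstacle: each iteration needs a best ring, which is $\mathcal{NP}$-hard to find. This leaves the question of which demand graphs admit a good guarantee in polynomial time, when $C$ is part of the input.

We approach it through the number of different neighbourhoods that the vertices have in a set $R$. If this number is linear in $|R|$, we obtain a constant ratio (theorem 1). The condition allows dense graphs. It holds for bounded twin-width [4], hence for bounded clique-width, threshold graphs and unit interval graphs, and more generally for bounded merge-width [3]. To our knowledge, no constant ratio was known for bounded twin-width. The closest earlier tool, Welzl's orderings [15], loses logarithmic factors in the number of nodes. We avoid them by applying Chvátal's rule to neighbourhoods instead of rings.

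If the number grows like $|R|^D$ with $D>1$, we approximate the best ring within $\mathcal O(C^{(D-1)/(2D-1)})$ (theorem 2). Under the planted dense subgraph hypothesis [2], this exponent is optimal and is also a lower bound for ADRL (theorem 3). Under that hypothesis, $D=1$ is thus the only growth exponent that ensures a constant, or even a logarithmic, ratio in polynomial time.

## 1 Rings and traces

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated, and $m$ edges. A *ring* is a non-empty set $A\subseteq E$ with $|A|\le C$. Its cost $v(A)$ is its number of vertices, and its *density* is $|A|/v(A)$. A *best ring* is a ring of maximum density.

Let $OPT$ be the minimum cost of a partition of $E$ into rings. It is enough to build a cover, since removing repeated edges does not increase the cost. Every ring satisfies $v(A)\ge\sqrt{2|A|}\ge|A|\sqrt{2/C}$, so that:

$$OPT\ \ge\ \max\left(n,\ m\sqrt{2/C}\right)\qquad(1)$$

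The *trace* of a vertex $x$ on $R\subseteq V$ is $N(x)\cap R$. Let $\pi(R)$ be the number of different traces on $R$. The *neighbourhood complexity* $c(G)$ is the least integer $c$ such that $\pi(R)\le c|R|$ for all non-empty $R$. More generally, $\mathcal G(D,a)$ is the class of graphs with $\pi(R)\le a|R|^D$ for all non-empty $R$. Both conditions pass to induced subgraphs. By Sauer's lemma, the graphs whose neighbourhoods have VC-dimension at most $D$ all lie in one class $\mathcal G(D,a)$.

Set $K=\lfloor\sqrt C\rfloor$. For two vertex sets $X$ and $B$, not necessarily disjoint, the *block* $(X,B)$ consists of the edges with one end in $X$ and the other in $B$.

**Lemma 1 :**
*A block $(X,B)$ can be covered by rings of total cost at most $|X|+|B|+2|X||B|/K$. If $|X|\le2K$, this is at most $|X|+5|B|$.* ∘

**proof :**
Cut $X$ and $B$ into as few parts of size at most $K$ as possible. Each pair of parts gives at most $K^2\le C$ edges. The total cost is at most $|X|\lceil|B|/K\rceil+|B|\lceil|X|/K\rceil$. □

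## 2 Performance of the Greedy Algorithm on neighbourhoods

The algorithm has an integer parameter $c$ and works in passes. In the description and analysis of a pass, $V$ and $n$ refer to the current induced subgraph, which may have isolated vertices. If $n<2K$, output the block $(V,V)$ and stop. Otherwise perform the four steps below.

**Step 1: refinement.** Given $Z\subseteq V$, put two vertices in the same *class* when they have the same trace on $Z$. A class $X$ is *large* if $|X|\ge2K$, *small* if $|X|<K/(4c)$, and *medium* otherwise. For a vertex $z$, let

$$\mu(z,X)=\min\big(|X\cap N(z)|,\ |X\setminus N(z)|\big),$$

and say that $z$ *splits* $X$ if $\mu(z,X)>0$. Start with $Z=\emptyset$. As long as some vertex $z$ satisfies one of the following conditions, add it to $Z$ and update the classes:

- (a) $\sum_{X\text{ large}}\mu(z,X)\ge K$;
- (b) $z$ splits at least $2c$ classes.

The classes are now fixed. Let $T$ be the union of the small ones.

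**Step 2: medium classes.** For each medium class $X$, output the block $(X,B)$, where $B$ is the set of vertices having a neighbour in $X$.

**Step 3: large classes.** A vertex is *heavy* on a large class if it is adjacent to at least half of it, and *light* on it otherwise. For each large class $X$, output the block $(X,B)$, where $B$ is the set of vertices heavy on $X$.

**Step 4: greedy covering.** For $z\in V$, let $L(z)$ be the set of neighbours of $z$ that lie in large classes on which $z$ is light. Since (a) fails, $|L(z)|<K$.

Run the Greedy Algorithm on the sets $L(z)$. At iteration $j$, it selects a vertex $z_j$ that maximizes the size of

$$P_j=L(z_j)\setminus(P_1\cup\dots\cup P_{j-1}),$$

and it stops when all the sets $L(z)$ are covered. Thus $K>|P_1|\ge|P_2|\ge\dots$

The *groups* are the small classes, in any order, followed by $P_1,P_2,\dots$ For a group $P$, let $B(P)$ be the set of vertices of $\bigcup_{x\in P}L(x)$ that lie in $P$ or in a later group. Output all the blocks $(P,B(P))$.

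The next pass is run on $G[T]$. At the end, lemma 1 turns the blocks into rings.

As $c(G)$ is unknown, we try $c=1,\dots,n$ and keep the cheapest solution. A value of $c$ is abandoned as soon as a pass leaves more than half of its vertices in $T$. The whole algorithm is deterministic and polynomial.

**Theorem 1 :**
*For every graph $G$ and every capacity $C$, the algorithm returns a solution of cost at most*

$$c(G)\left(1200\,n+100\,\frac{m}{\sqrt C}\right).$$

*In particular, its performance ratio for ADRL is at most $1300\,c(G)$.* ∘

The constants have not been optimized. The theorem has the following consequences.

**Corollary 1 :**
*On every class of graphs with bounded $c(G)$, and in particular for bounded twin-width or bounded merge-width,*

$$OPT=\Theta\left(n+\frac{m}{\sqrt C}\right)$$

*uniformly in $C$. On such a class, one can find in polynomial time a solution of cost $\mathcal O(OPT)$ that also uses the minimum number $\lceil m/C\rceil$ of rings.* ∘

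**Corollary 2 :**
*For fixed $D\ge1$ and $a$, the algorithm has ratio $\mathcal O(n^{1-1/D})$ on $\mathcal G(D,a)$.* ∘

We now prove these results. We first check feasibility, which holds for every value of $c$.

**Lemma 2 :**
*The blocks of a pass contain every edge that does not have both ends in $T$.* ∘

**proof :**
Let $xy$ be such an edge, and suppose that steps 2 and 3 miss it. Then no end lies in a medium class, so at least one lies in a large class. If $y$ lies in a large class, then $x$ is light on this class, so $y\in L(x)$ and $y$ belongs to some $P_j$. The same holds with $x$ and $y$ exchanged.

Both ends therefore belong to groups. Name them so that the group $P$ of $x$ does not come after the group of $y$. Small classes come first, so $y$ lies in a large class. Hence $y\in L(x)$ and $y\in B(P)$. □

From now on, $c$ is the neighbourhood complexity of the input graph. The bound $\pi(R)\le c|R|$ then holds in every pass.

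**Lemma 3 :**
*At the end of step 1, $|Z|\le2n/K$ and $|T|\le n/2$.* ∘

**proof :**
Let $\Phi=\sum_X\max(|X|-K,0)$, the sum being over all classes. This quantity starts below $n$ and never increases.

When a large class is cut into parts of sizes $s\le s'$, we have $s'\ge K$, so $\Phi$ decreases by $\min(s,K)$. An addition satisfying (a) thus decreases $\Phi$ by at least $K$, and there are at most $n/K$ such additions.

Every other addition increases the number of classes by at least $2c$. If $Z\neq\emptyset$, there are finally at most $c|Z|$ classes, so there are at most $|Z|/2$ of these additions. This gives $|Z|\le2n/K$, and then:

$$|T|\le c|Z|\cdot\frac{K}{4c}\le\frac n2.$$

If $Z=\emptyset$, the only class is large and $T$ is empty. □

The next lemma is the main point. Its proof is a sampling argument in the manner of Clarkson and Shor [8], applied to each scale of group sizes. The greedy order is what makes the sum over all scales linear in $n$.

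**Lemma 4 :**
$$\sum_{P}|B(P)|\ \le\ 116\,c\,n$$
∘

**proof :**
For $q\in\{1,2,4,\dots\}$ with $q<K$, define:

$$Y_q=\bigcup_{j:\ q\le|P_j|<2q}P_j,\qquad Z_q=\{z_j:\ |P_j|\ge q\}.$$

Let $N_q$ be the number of pairs $(P,y)$ with $y\in B(P)\cap Y_q$. We have to bound $\sum_qN_q$.

Fix $q$ with $Y_q\ne\emptyset$. Just before the first group of $Y_q$ was selected, all of $Y_q$ was uncovered. The selection rule gives:

$$\forall x\in V:\quad|L(x)\cap Y_q|<2q\qquad(2)$$

For each pair $(P,y)$ counted by $N_q$, fix a *witness* $x\in P$ with $y\in L(x)$. Note that $P$ is either a small class or a group $P_j$ with $|P_j|\ge q$.

We make two independent random choices:

- a set $S$, containing each vertex of $Y_q$ independently with probability $\frac1{4q}$;
- a set $F$, made of one uniformly chosen vertex $f_X$ in each large class $X$.

Call a pair $(P,y)$ with witness $x$ *visible* if:

1. $L(x)\cap S=\{y\}$, and
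2. for every large class $X$, the vertex $x$ is adjacent to $f_X$ exactly when it is heavy on $X$.

By (2), the first event has probability at least $\frac1{4q}\cdot\frac12$. Since (a) does not hold for $x$, the second event fails with probability at most

$$\sum_{X\text{ large}}\frac{\mu(x,X)}{|X|}<\frac{K}{2K}=\frac12.$$

Each pair is thus visible with probability at least $\frac1{16q}$.

Now fix $S$ and $F$, and let $R=Z\cup Z_q\cup F\cup S$, a non-empty set. We claim that a visible pair $(P,y)$ is determined by the trace on $R$ of its witness $x$.

- The trace on $Z$ gives the class of $x$. If this class is small, it is $P$.
- If this class is large, then $x\in L(z_j)$ exactly when $z_j$ is light on it and adjacent to $x$. The group $P$ is $P_j$ for the first such $j$. Since $z_1,\dots,z_j$ all lie in $Z_q$, the trace on $Z_q$ gives $P$.
- The trace on $F$ gives the large classes on which $x$ is light. The trace on $S$ then gives $L(x)\cap S=\{y\}$.

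There are therefore at most $\pi(R)\le c|R|$ visible pairs. By lemma 3, $|Z|+|F|\le\frac{2n}K+\frac n{2K}$. Taking expectations, we obtain:

$$N_q\ \le\ 16c\left(\frac{5n}{2K}\,q+q|Z_q|+\frac{|Y_q|}{4}\right).$$

The values of $q$ add up to less than $2K$, the sets $Y_q$ are disjoint, and

$$\sum_qq|Z_q|\ \le\ \sum_j\ \sum_{q\le|P_j|}q\ \le\ \sum_j2|P_j|\ \le\ 2n.$$

Hence $\sum_qN_q\le16c\,(5n+2n+n/4)=116\,cn$. □

We can now add up the costs. In a given pass, let $m'$ be the number of edges that do not have both ends in $T$. The degrees of the vertices outside $T$ add up to at most $2m'$.

**Cost of step 2.** Count the pairs $(X,y)$ where $X$ is medium and $y$ has a neighbour in $X$. Since (b) fails, $y$ splits $X$ in at most $2cn$ of them. In the others, $y$ is adjacent to all of $X$, hence to at least $K/(4c)$ of its vertices. There are at most $8cm'/K$ such pairs. By lemma 1, the cost is at most $n+10cn+40cm'/K$.

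**Cost of step 3.** For each block $(X,B)$, the product $|X||B|$ is at most twice the sum of the degrees in $X$. So $\sum|X||B|\le4m'$. Besides, $|B|\le|X||B|/(2K)$. By lemma 1, the cost is at most $n+10m'/K$.

**Cost of step 4.** The groups are disjoint and have fewer than $K$ vertices. By lemmas 1 and 4, the cost is at most $n+580cn$.

A pass thus costs at most $600cn+50cm'/K$. A final pass with $n<2K$ costs at most $6n$. The number of vertices is at least halved at each pass, and each edge is counted in at most one of the numbers $m'$. As $K\ge\sqrt C/2$, the announced bound on the cost follows. Inequality (1) gives the ratio, and theorem 1 is proved.

The factor $c(G)$ in the bound on the cost is necessary. Take a $\Delta$-regular graph of girth greater than $C$, with $C\ge\Delta^2$. Then $c(G)\le\Delta+1$ and $n+m/\sqrt C\le3n/2$. Every ring is a forest, so $OPT>m=\Delta n/2$.

We turn to the corollaries. In corollary 1, the estimate of $OPT$ is theorem 1 together with (1). The bounds on $c(G)$ for bounded twin-width and merge-width are proved in [4] and [3]. To minimize the number of rings, list the edges ring after ring and cut the list after every $C$ edges. Each former ring meets at most two new ones, so the cost at most doubles.

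For corollary 2, the bound $\pi(R)\le n$ gives $\pi(R)\le(a|R|^D)^{1/D}\,n^{1-1/D}$. Hence $c(G)\le\lceil a^{1/D}n^{1-1/D}\rceil$.

## 3 Finding the best ring

We now consider the sub-problem singled out in [6]. For $D>1$, set:

$$\sigma(D)=\frac{D-1}{2D-1}.$$

This exponent is always below $\frac12$, the exponent obtained by returning a single edge.

**Theorem 2 :**
*For fixed $D>1$ and $a$, a polynomial algorithm finds in every graph of $\mathcal G(D,a)$ a ring whose density is within a factor $\mathcal O(C^{\sigma(D)})$ of the best.* ∘

We use Haussler's packing lemma [13] in the following form (see [14, chapter 5]). Consider a family of subsets of a $k$-set that has at most $ar^D$ traces on every $r$-subset, for all $r\ge1$. For $0<\delta\le k$, a subfamily whose pairwise symmetric differences all exceed $\delta$ has at most $a'(k/\delta)^D$ members, where $a'$ depends only on $a$ and $D$.

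Fox, Pach, Sheffer, Suk and Zahl [10] use packing to prove that complete bipartite subgraphs exist in such graphs. To locate a dense subgraph, we add an argument of dependent random choice [11]. Related results on cliques and bicliques in bounded VC-dimension appear in [9].

**proof :**
Fix an integer $t\ge2$ with $2^t>at^D$, and let $\gamma=1/(t2^t)$. For $Q\subseteq V$, let $N_Q$ be the set of common neighbours of $Q$, with $N_\emptyset=V$.

The algorithm tries every set $Q$ with $|Q|<t$ and every integer $h$ with $1\le h\le\min(|N_Q|,K)$. It takes the set $X$ of the $h$ vertices having the most neighbours in $N_Q$, then the set $B$ of the $h$ vertices of $N_Q$ having the most neighbours in $X$. The block $(X,B)$ has at most $C$ edges. The densest non-empty block is returned.

Let $\rho$ be the density of a best ring, $S$ its vertex set, and $k=|S|$. Then $k\le C/\rho$ and $\rho\le\sqrt{C/2}$. Every vertex has degree at least $\rho$ in this ring, since otherwise deleting it would increase the density.

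Let $\delta=\rho/(2t)$. Among the traces on $S$ of the vertices of $S$, take a maximal subfamily with pairwise symmetric differences above $\delta$. Every trace is within $\delta$ of one of its members. By the packing lemma, there is a set $W\subseteq S$ with

$$|W|\ \ge\ \frac{k}{a'}\left(\frac\delta k\right)^D$$

whose traces are all within $\delta$ of a single trace, of size at least $\rho$. Any $t$ or fewer vertices of $W$ thus have at least $\rho-t\delta=\rho/2$ common neighbours.

We claim that, for some $Q\subseteq W$ with $|Q|<t$, the vertices of $W$ are adjacent on average to a fraction at least $\gamma$ of $N_Q$. Suppose not, and draw $w_1,\dots,w_t$ independently and uniformly in $W$. For $I\subseteq\{1,\dots,t\}$ and $j\notin I$, let $\phi_{I,j}$ be the fraction of $N_{\{w_i:\,i\in I\}}$ adjacent to $w_j$. Each $\phi_{I,j}$ has expectation below $\gamma$, so for some draw their sum is below $1$. For every $I$, some vertex is then adjacent to $w_i$ exactly when $i\in I$. This gives $2^t$ traces on at most $t$ vertices, which contradicts the choice of $t$.

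Take this set $Q$ and $h=\min(|W|,\lceil\rho/2\rceil)$. The algorithm tries this pair. The vertices of $X$ are adjacent on average to a fraction at least $\gamma$ of $N_Q$, so $X\times B$ contains at least $\gamma h^2$ adjacent pairs. The block has at least $\gamma h^2/2$ edges and at most $2h$ vertices, so its density is at least $\gamma h/4$.

We have both $h\ge1$ and $h=\Omega\big(\rho(\rho/k)^{D-1}\big)$. The ratio is therefore

$$\mathcal O\left(\min\left(\rho,\ (C/\rho^2)^{D-1}\right)\right).$$

The two terms are equal for $\rho=C^{\sigma(D)}$, which gives the result. □

## 4 Hardness beyond linear complexity

The following assumption comes from the work of Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [2] on dense subgraphs.

**Planted dense subgraph hypothesis.** Fix $0<\beta<\alpha<1$ and $0<\kappa<\frac12$, and let $k=\lfloor n^\kappa\rfloor$. No randomized polynomial algorithm distinguishes, with error probability tending to $0$, between:

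- the *null* graph $G(n,n^{\alpha-1})$;
- the *planted* graph, obtained by adding to it an independent $G(k,k^{\beta-1})$ on a random set of $k$ vertices.

The planted part is often defined to replace the edges on its vertex set. For our parameters this set spans no edge with high probability, so the two definitions agree.

**Theorem 3 :**
*Assume the planted dense subgraph hypothesis. For every $D>1$ and $0<\varepsilon<\sigma(D)$, there is a constant $a$ such that neither ADRL nor the best-ring problem has a polynomial algorithm of ratio $\mathcal O(C^{\sigma(D)-\varepsilon})$ on $\mathcal G(D,a)$.* ∘

A single planted ring has almost no effect on the optimum of ADRL. We therefore add many rings of our own, with the same distribution. A good solution must serve most of them well, and by symmetry it also serves the hidden one well.

We first fix the parameters. As $\beta$ tends to $1-1/D$, the quotient $\beta/(1+\beta)$ tends to $\sigma(D)$. So we can choose $0<\beta<\alpha<1-1/D$ such that

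$$\eta=\beta-(1+\beta)(\sigma(D)-\varepsilon)>0.$$

Set:

$$\kappa=\min\left(\frac1{3D},\ \frac{1-1/D-\alpha}{10}\right),\qquad p=n^{\alpha-1},\qquad M=\lceil pn^2\rceil,\qquad C=\lceil k^{1+\beta}\rceil.$$

For large $n$, we have:

$$p\,n^{1/D}\le k^{-10}\qquad\text{and}\qquad2C\le n^{1/D}\qquad(3)$$

A *piece* is a graph on $k$ vertices, placed in $V$ by a uniformly random injection. Different pieces are placed independently, and $V_i$ denotes the image of piece $i$. A *dense piece* is an independent copy of $G(k,k^{\beta-1})$. A *trivial piece* has a single edge.

The graph $G(n,p)$ is the union of a Poisson number of trivial pieces, with mean $-\binom n2\ln(1-p)$. With high probability, this number is at most $M$. The following lemma is proved in appendix A.

**Lemma 5 :**
*There are constants $a$ and $b$ such that, for at most $2M$ pieces, each dense or trivial, the following hold with probability $1-o(1)$:*

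1. *every dense piece has between $C/4$ and $C$ edges;*
2. *every set $R$ with $|R|\le n^{1/D}$ satisfies $\sum_{i:\,|V_i\cap R|\ge2}|V_i\cap R|\le b|R|$;*
3. *the union of the pieces belongs to $\mathcal G(D,a)$.* ∘

**proof of theorem 3 :**
Suppose that an algorithm has ratio $g=\mathcal O(C^{\sigma(D)-\varepsilon})=\mathcal O(k^{\beta-\eta})$ on $\mathcal G(D,a)$. Let $G_0$ be the graph to be tested. We discard isolated vertices before calling the algorithm, and we answer "null" if it gives no feasible output within its time bound.

In the null case, different edges come from different trivial pieces. By item 2 and (3), with high probability every ring of $G_0$ has density at most $b$. It is thus enough to find, with high probability in the planted case, a ring of $G_0$ of density above $b$.

**Case 1: the best-ring problem.** With high probability, the planted graph lies in $\mathcal G(D,a)$ and has a ring of density at least $C/(4k)\ge k^\beta/4$. The algorithm returns a ring of density $\Omega(k^\eta)$, which exceeds $b$.

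**Case 2: ADRL.** Add $M-1$ dense pieces $H_2,\dots,H_M$ to $G_0$. Run the algorithm on the resulting graph $G$, given by its adjacency matrix. For each ring $A$ returned, compute a densest subgraph of $A\cap E(G_0)$. No size constraint is involved, so this takes polynomial time by maximum flow.

Consider the planted case, and let $H_1$ be the hidden piece. Let $\mathcal E$ be the event that there are at most $M$ trivial pieces and that the conclusions of lemma 5 hold for $G$. Its probability is $1-o(1)$. On $\mathcal E$, using one ring per piece shows that $OPT\le Mk+2M\le2Mk$.

For $1\le i\le M$, let $w_i=\sum_Av(A\cap H_i)$, the sum being over the rings returned. Item 2, applied to the vertex set of a ring $A$, gives $\sum_iv(A\cap H_i)\le b\,v(A)$. On $\mathcal E$ we thus have:

$$\sum_{i=1}^Mw_i\ \le\ b\,g\,OPT\ \le\ 2bgMk.$$

The pieces $H_1,\dots,H_M$ are independent, identically distributed, and independent of the trivial pieces. Neither $G$ nor $\mathcal E$ changes when they are permuted. Hence $\mathbb E[w_1\mathbf 1_{\mathcal E}]\le2bgk$, and Markov's inequality gives $w_1\le gk^{1+\eta/2}$ with high probability.

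The sets $A\cap H_1$ partition the edges of $H_1$, and there are at least $C/4$ of these edges. One of these sets therefore has density at least

$$\frac{C}{4gk^{1+\eta/2}}=\Omega(k^{\eta/2}).$$

It is contained in $A\cap E(G_0)$, so we find a ring of $G_0$ of density above $b$.

In both cases, the hypothesis is contradicted. □

## 5 Conclusion

On demand graphs of linear neighbourhood complexity, the two elementary lower bounds (1) give the optimum of ADRL up to a constant factor, for every capacity. A solution of this quality is found in polynomial time, without ever searching for a best ring. Under the planted dense subgraph hypothesis, every growth exponent $D>1$ forces a ratio polynomial in $C$, and the exact exponent for the best ring is $(D-1)/(2D-1)$.

We do not prove that ADRL itself can be approximated with this exponent when $D>1$. Theorem 2 cannot simply be iterated inside the Greedy Algorithm, because the edges still uncovered may form a graph with many more traces than $G$. This question remains open, as does the reduction of the constants of theorem 1 to values of practical interest.

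## A Traces in a union of random pieces

We prove lemma 5, with $b=4/\kappa$ and $n$ large. Item 1 follows from Chernoff's bound, since a dense piece has $(\frac12+o(1))C$ edges on average. Below, $r=|R|\ge1$ and $j=\lfloor D\rfloor+1$. Note that $R$ has at most $(2r)^D$ subsets of size less than $j$.

**Overlaps.** Fix $R$ with $r\le n^{1/D}$, so that $rp\le k^{-10}$ by (3). Let $\xi_i=|V_i\cap R|$ if this number is at least $2$, and $\xi_i=0$ otherwise. We have $\Pr(|V_i\cap R|\ge\ell)\le(rk/n)^\ell$, so:

$$\mathbb E\,k^{\xi_i}\le1+2(rk^2/n)^2\qquad\text{and}\qquad\mathbb E\,k^{\sum_i\xi_i}\le\exp(8pr^2k^4)\le e^r.$$

Thus $\Pr(\sum_i\xi_i>br)\le e^rk^{-br}\le n^{-2r}$. A union bound over the sets $R$ gives item 2.

**Traces in one piece.** Consider a dense piece and a set $R$ of its vertices. If $r>k^{1/D}$, there are at most $k<r^D$ traces. Otherwise $rk^{\beta-1}\le1$, and the expected number of vertices outside $R$ with at least $j$ neighbours in $R$ is at most

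$$k\,(rk^{\beta-1})^D=r^Dk^{-\lambda},\qquad\text{where }\lambda=D(1-\beta)-1>0.$$

These vertices behave independently. For an integer $u\ge er^D$, there are $u$ or more of them with probability at most $k^{-\lambda u}$. Take $u=\lceil a_1r^D\rceil$, with a constant $a_1\ge e$ large enough for this probability to be at most $n^{-4r}$.

A union bound over the sets $R$ and the $\mathcal O(n^2)$ pieces shows that, with high probability, every dense piece lies in $\mathcal G(D,a_0)$, where $a_0=a_1+2^D+1$. Trivial pieces also lie in this class. We now fix the pieces as abstract graphs and keep their positions random.

**Traces in the union.** If $r>n^{1/D}$, then $\pi(R)\le n<r^D$. So let $r\le n^{1/D}$. By Chernoff's bound, with high probability every vertex lies in at most $8pnk$ pieces.

Reveal which vertices of the pieces are sent into $R$, and where. Suppose that the bound just stated holds for the vertices of $R$, and that item 2 holds for $R$. Call *slots* the vertices not yet placed of the pieces that meet $R$. There are at most $s=8pnk^2r$ slots. A slot is *rich* if its piece meets $R$ at least twice, and there are at most $brk$ rich slots. Any $\ell$ given slots fall on prescribed vertices with probability at most $(2/n)^\ell$.

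Call a vertex outside $R$ *crowded* if it receives a rich slot together with another slot, or if it receives at least $j$ slots. A union bound over the vertices and their slots shows that there are $u$ or more crowded vertices with probability at most $\nu^u/u!$, where

$$\nu=n\left(brk\cdot s\left(\frac2n\right)^2+\left(\frac{2s}n\right)^j\right).$$

By (3), we have $2s/n\le1$, and therefore:

$$\nu\ \le\ 32\,b\,r\,k^{-7}+(16k^{-8})^Dr^D\ \le\ r^Dk^{-2}.$$

For $u=\lceil br^D\rceil$, the probability is at most $k^{-u}\le n^{-2r}$. With high probability, every such set $R$ thus has at most $br^D$ crowded vertices.

Finally, let $x\notin R$ be a vertex that is not crowded. If $x$ receives a rich slot, this is its only slot, and its trace on $R$ is a trace within that piece. By item 2, there are at most $\sum_ia_0\xi_i^D\le a_0(br)^D$ such traces. Otherwise $x$ has fewer than $j$ neighbours in $R$. Adding the vertices of $R$ and the crowded vertices, we get:

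$$\pi(R)\ \le\ (1+b+a_0b^D+2^D)\,r^D,$$

which is item 3. □

## References

[1] Omid Amini, Stéphane Pérennes, and Ignasi Sau. Hardness and approximation of traffic grooming. *Theoretical Computer Science*, 410:3751–3760, 2009.

[2] Aditya Bhaskara, Moses Charikar, Eden Chlamtáč, Uriel Feige, and Aravindan Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.

[3] Marthe Bonamy and Colin Geniet. $\chi$-boundedness and neighbourhood complexity of bounded merge-width graphs. arXiv preprint, 2025.

[4] Édouard Bonnet, Eun Jung Kim, Amadeus Reinald, Stéphan Thomassé, and Rémi Watrigant. Twin-width and polynomial kernels. *Algorithmica*, 84, 2022.

[5] Nadia Brauner, Yves Crama, Pierre Lemaire, and Christelle Wynants. Complexité et approximation pour la conception de réseaux SONET/SDH. Les Cahiers du Laboratoire Leibniz, 61, 2002.

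[6] Nadia Brauner and Pierre Lemaire. A Set-Covering Approach for SONET Network Design. Les Cahiers du Laboratoire Leibniz, 62, 2002.

[7] Vašek Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[8] Kenneth L. Clarkson and Peter W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[9] Clique Aggregation in Hereditary Graph Classes. arXiv:2612.27179, 2026.

[10] Jacob Fox, János Pach, Adam Sheffer, Andrew Suk, and Joshua Zahl. A semi-algebraic version of Zarankiewicz's problem. *Journal of the European Mathematical Society*, 19:1785–1810, 2017.

[11] Jacob Fox and Benny Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38:68–99, 2011.

[12] Olivier Goldschmidt, Dorit S. Hochbaum, Asaf Levin, and Eli V. Olinick. The SONET edge-partition problem. *Networks*, 41(1):13–23, 2003.

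[13] David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[14] Jiří Matoušek. *Geometric Discrepancy*. Springer, 1999.

[15] Emo Welzl. Partition trees for triangle counting and other range searching problems. In *Symposium on Computational Geometry*, 1988.
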